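\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\scal}[1]{\left\langle #1\right\rangle}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\F}{\mathscr{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Convergence of dual ascent without duality theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andersson, Carlsson and Olsson proved two convergence theorems for minimizing a non-convex, non-differentiable functional over a subspace, one for dual ascent and one for an augmented variant. We derive both from one identity for the distance between the multipliers and a test point. For dual ascent the test point is the origin. For the augmented scheme it is a later iterate, which replaces the usual saddle point. A single inequality then shows that the multipliers converge, that the primal iterates converge, and that their limit satisfies the constraint.

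The proofs use no subdifferentials, no separation or fixed point theorem, and no convergence result for another algorithm. We also correct an index in the statement of the first theorem.
\end{abstract}

\section{Introduction and Motivation}

Let $\M$ be a subspace of a finite dimensional Hilbert space $\Hs$, and let $P$ be the orthogonal projection onto $\M^\perp$. To minimize a functional $\F$ over $\M$, dual ascent starts from $\Lambda^0=0$ and repeats the steps
\begin{equation}\label{da}
x^{n+1}\in\argmin_{x\in\Hs}\ \F(x)+\scal{x,\Lambda^n},\qquad
\Lambda^{n+1}=\Lambda^n+\alpha_nPx^{n+1},
\end{equation}
with step lengths $\alpha_n>0$. The method is attractive whenever the unconstrained step is cheap. This is so in structured low rank approximation, where the objective is $\sigma_0^2\,\mathsf{rank}(X)+\|X-F\|_2^2$ and each step costs one singular value decomposition.

That objective is neither convex nor continuous. Andersson, Carlsson and Olsson \cite{ACO} showed that the limit points of \eqref{da} for such a functional $\N$ can still be described by its lower semi-continuous (l.s.c.) convex envelope $\N^{**}$. They also showed that the whole sequence converges if $\N$ is replaced by $\N^{**}+\frac\alpha2\|\cdot\|^2$ and the step length is $\alpha$. Their proofs pass to the dual problem, analyze an algorithm there, and translate the outcome back. The purpose of this note is to show that one can argue directly with the iterates instead.

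\subsection{Contributions and Results}

We give short, self-contained proofs of both main results of \cite{ACO}. In their simplest form they read as follows. Here \emph{feasible} means proper, l.s.c., bounded below and of superlinear growth (Definition \ref{feas}).

\begin{theorem}[\cite{ACO}]\label{intro1}
Run \eqref{da} with a feasible $\F=\N$ and $\alpha_n=1/(n+1)$. If the pairs $(x^n,\Lambda^n)$ are bounded, they have a cluster point $(x^\star,\Lambda^\star)$ with the following two properties. If $x^\star\in\M$, then $x^\star$ minimizes $\N^{**}$ over $\M$. If $\N^{**}+\scal{\cdot,\Lambda^\star}$ has only one minimizer, then $x^\star\in\M$.
\end{theorem}

\begin{theorem}[\cite{ACO}]\label{intro2}
Let $\N$ be feasible and finite-valued, and let $\alpha>0$. Run \eqref{da} with $\F=\N^{**}+\frac\alpha2\|\cdot\|^2$ and $\alpha_n=\alpha$. Then $(\Lambda^n)$ converges, and $(x^n)$ converges to the minimizer of $\F$ over $\M$.
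\end{theorem}

Sections \ref{secda} and \ref{secada} prove the full versions \cite[Theorems 4.1, 5.1 and 5.4, Corollaries 5.2 and 5.3]{ACO}. These include general step lengths in the first theorem, and infinite values and the rate $o(1/n)$ in the second. As printed, \cite[Theorem 4.1]{ACO} pairs $\Lambda^n$ with $x^n$, whereas its proof needs the minimizer $x^{n+1}$ that belongs to $\Lambda^n$. We prove it with the latter pairing and show by example that the correction is necessary. Theorem \ref{intro1} needs no correction.

Both proofs start from the identity \eqref{id} below, which contains a free test point $\Gamma\in\M^\perp$.
\begin{itemize}
\item For dual ascent we take $\Gamma=0$. One chain of inequalities then shows that the best dual values converge, that there is no duality gap, and that the convexified problem has a solution.
\item For the augmented scheme we take $\Gamma=\Lambda^j$ with $j>n$. With $Q=I-P$, this gives
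\begin{equation}\label{key}
\|\Lambda^{n+1}-\Lambda^j\|^2+\alpha^2\|x^{n+1}-Qx^j\|^2\le\|\Lambda^n-\Lambda^j\|^2,
\qquad 0\le n<j.
\end{equation}
Only iterates appear here, so no solution or optimal multiplier has to be produced in advance. The first term forces a bounded sequence of multipliers to converge. The second then forces $(x^n)$ to converge to a point of $\M$.
\end{itemize}

\subsection{Related work}

The proof of the first theorem in \cite{ACO} establishes continuity of $\N^*$ and local boundedness of its subdifferential. It then quotes the convergence theorem for the subgradient method, and appeals to Lagrange duality to find a minimizer of the Lagrangian that lies in $\M$. We replace these three steps by an estimate for averages of the primal iterates. Such averages go back to Shor \cite{Shor} and were studied by Larsson, Patriksson and Str\"omberg \cite{LPS}. The estimate itself is, up to the choice of steps and constraints, that of Nedi\'c and Ozdaglar \cite{NO}; see also Neely \cite{Neely}. In those works it serves to recover primal solutions. Here it also supplies the dual convergence and the duality statement, much as Freund and Schapire \cite{FS} obtain the minimax theorem from an algorithm.

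The augmented scheme is Uzawa's method \cite{Uzawa} for a strongly convex objective, and there are proofs of its convergence shorter than the one in \cite{ACO}. The classical one \cite[Section 9.4]{Ciarlet}, used for non-smooth objectives in \cite{CCS} (see also \cite{ZCY}), establishes \eqref{key} with a saddle point in place of $(Qx^j,\Lambda^j)$. For finite-valued objectives the saddle point comes from a separation theorem. When only boundedness of the multipliers is assumed, its existence needs another argument, such as Rockafellar's theorem that a maximal monotone operator with a bounded proximal sequence has a zero \cite{Rock}.

A second route treats the scheme as a gradient or proximal method for the dual function. A recent and concise account, for finite-valued objectives and more general constraints, is given by Lu, Su and Tan \cite[Theorem 3.3]{LST}. It draws on the subdifferential sum rule, biconjugacy, smoothness of the conjugate and a descent inequality.

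The idea of testing against later iterates comes from the theory of self-contracted sequences, which is the work closest to ours. Daniilidis, David, Durand-Cartagena and Lemenant \cite{DDDL} showed that proximal sequences are self-contracted, and B\"ohm and Daniilidis \cite{BD} gave a short proof for proximal gradient sequences. Applied to the dual function, these results give \eqref{key} without its second term. One must still identify the scheme as a method for that function, prove convergence of $(x^n)$, and identify the limit. Our contribution is to obtain \eqref{key}, primal term included, straight from the definition of $x^j$ by completing one square. This removes the existence theorem from the classical route, and the passage to the dual problem and back from the other two.

\section{Preliminaries}

If $\Hs$ is complex, $\scal{\cdot,\cdot}$ denotes the real part of the scalar product. Let $\F:\Hs\to(-\infty,\infty]$ be proper, i.e.\ not identically $\infty$, and write $\La(x,\Lambda)=\F(x)+\scal{x,\Lambda}$. Given sequences satisfying \eqref{da}, we have $\Lambda^n\in\M^\perp$ for all $n$. We introduce the real numbers
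\begin{equation}\label{gv}
\begin{aligned}
g_n&=\La(x^{n+1},\Lambda^n)=\min_x\La(x,\Lambda^n),\\
v_{n+1}&=\La\Big(x^{n+1},\frac{\Lambda^n+\Lambda^{n+1}}2\Big)=g_n+\frac{\alpha_n}2\|Px^{n+1}\|^2 .
\end{aligned}
\end{equation}
In terms of the midpoint value $v_{n+1}$, the familiar expansion of a squared distance takes the following form.

\begin{proposition}
For all $n\ge0$ and $\Gamma\in\M^\perp$,
\begin{equation}\label{id}
\|\Lambda^n-\Gamma\|^2-\|\Lambda^{n+1}-\Gamma\|^2=2\alpha_n\big(\La(x^{n+1},\Gamma)-v_{n+1}\big).
\end{equation}
\end{proposition}

\begin{proof}
The left side equals $2\scal{\alpha_nPx^{n+1},\,\Gamma-\frac12(\Lambda^n+\Lambda^{n+1})}$. The second vector lies in $\M^\perp$, so $P$ may be omitted.
\end{proof}

\section{Non-convex cost functionals}\label{secnc}

The following terminology is that of \cite{ACO}.

\begin{definition}\label{feas}
A functional $\N:\Hs\to(-\infty,\infty]$ is feasible if it is proper, l.s.c.\ and bounded below, and $\N(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
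\end{definition}

We need the growth condition only to ensure that the minima in \eqref{da} are attained when $\F=\N$.

By the definition of the conjugate, $\N^{**}$ is the supremum of the affine functions lying below $\N$. Hence it is convex and l.s.c., and $\inf\N\le\N^{**}\le\N$. When $\F=\N$, one of these affine functions is $g_n-\scal{\cdot,\Lambda^n}$, and so
\begin{equation}\label{weak}
g_n\le\N^{**}(y)+\scal{y,\Lambda^n},\qquad y\in\Hs.
\end{equation}
Nothing else about $\N^{**}$ will be used.

\section{Convergence of dual ascent}\label{secda}

In this section $\F=\N$, so that $g_n=-\N^*(-\Lambda^n)$. Put $p=\inf_{x\in\M}\N^{**}(x)$.

\begin{theorem}\label{t1}
Let $\N$ be feasible, let the steps $\alpha_n>0$ satisfy
\begin{equation}\label{steps}
\sum_{n=1}^N\alpha_n^2\Big/\sum_{n=1}^N\alpha_n\to0\qquad(N\to\infty),
\end{equation}
and assume that $(x^n)$ and $(\Lambda^n)$ are bounded.
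\begin{enumerate}
\item[(i)] The infimum $p$ is finite and attained, and $\sup_ng_n=\limsup_ng_n=p$.
\item[(ii)] Let $(m_j)$ be any indices with $g_{m_j}\to p$, $\Lambda^{m_j}\to\Lambda^\star$ and $x^{m_j+1}\to x^\star$. Then
\begin{equation}\label{concl}
\N^{**}(x^\star)+\scal{x^\star,\Lambda^\star}=p.
\end{equation}
If $x^\star\in\M$, it minimizes $\N^{**}$ over $\M$. If $\N^{**}+\scal{\cdot,\Lambda^\star}$ has only one minimizer, then $x^\star\in\M$.
\item[(iii)] In (ii) one may replace $x^{m_j+1}$ by $x^{m_j}$, provided that $\Lambda^{m_j}-\Lambda^{m_j-1}\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $A_N=\sum_{n=0}^N\alpha_n$. The numerator in \eqref{steps} is at least $\alpha_1^2$, so $A_N\to\infty$. The averages $\bar x^N=A_N^{-1}\sum_{n=0}^N\alpha_nx^{n+1}$ are bounded and $P\bar x^N=\Lambda^{N+1}/A_N\to0$, so they have a cluster point $\bar x\in\M$.

Sum \eqref{id} over $0\le n\le N$ with $\Gamma=0$. The left sides add up to $-\|\Lambda^{N+1}\|^2\le0$. Since $\N^{**}$ is convex and lies below $\N$, we get
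\[
\N^{**}(\bar x^N)\le\sum_{n=0}^N\frac{\alpha_n}{A_N}\N(x^{n+1})
\le\sum_{n=0}^N\frac{\alpha_n}{A_N}v_{n+1}
=\sum_{n=0}^N\frac{\alpha_n}{A_N}g_n+o(1),
\]
where the last step uses \eqref{gv}, \eqref{steps} and the boundedness of $(x^n)$. On the other hand, \eqref{weak} with $y\in\M$ gives $g_n\le p$. By lower semi-continuity,
\[
p\le\N^{**}(\bar x)\le\limsup_ng_n\le\sup_ng_n\le p .
\]
The supremum is finite by \eqref{weak}, applied at a point where $\N$ is finite. This proves (i).

For (ii), let $j\to\infty$ in \eqref{weak} with $n=m_j$ to obtain
\[
p\le\N^{**}(y)+\scal{y,\Lambda^\star},\qquad y\in\Hs .
\]
Equality holds at $y=\bar x$, because $\Lambda^\star\in\M^\perp$. It also holds at $y=x^\star$, by lower semi-continuity and the bound
\[
\N^{**}(x^{n+1})+\scal{x^{n+1},\Lambda^n}\le g_n\le p
\]
with $n=m_j$. This is \eqref{concl}, which reduces to $\N^{**}(x^\star)=p$ if $x^\star\in\M$. Both $x^\star$ and $\bar x$ minimize $\N^{**}+\scal{\cdot,\Lambda^\star}$, so uniqueness of the minimizer forces $x^\star=\bar x\in\M$. For (iii), use the last displayed bound with $n=m_j-1$ instead.
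\end{proof}

The indices considered in \cite{ACO} are $n_k\in\argmax_{0\le n\le k}g_n$. By (i) we have $g_{n_k}\to p$, so (ii) applies to every subsequence of $(n_k)$ along which $(x^{n_k+1},\Lambda^{n_k})$ converges. This is \cite[Theorem 4.1]{ACO} with the index corrected. To obtain Theorem \ref{intro1}, use (i) and compactness to choose $m_j\to\infty$ such that $g_{m_j}\to p$ and $(x^{m_j},\Lambda^{m_j})$ converges. Since $\alpha_n\to0$, part (iii) applies.

Two examples show that $x^{n_k+1}$ cannot in general be replaced by $x^{n_k}$. In both, $\Hs=\mathbb R$, $\M=\{0\}$ and $\alpha_n=1/(n+1)$. For $\N(x)=(x-1)^2/2$ we get $x^1=1$ and $\Lambda^n=1$ for all $n\ge1$. The admissible choice $n_k=1$ gives $x^\star=1\notin\M$, although $\N+\scal{\cdot,1}$ has only one minimizer.

A different rule for breaking ties does not rescue the statement. Let $\N$ take the values $5,1,0$ at $-1,1,2$ respectively, and $\infty$ elsewhere. Then $g_n=\min(5-\Lambda^n,1+\Lambda^n,2\Lambda^n)\le3$, with equality only if $\Lambda^n=2$. We have $x^1=\Lambda^1=2$, and by induction $x^n=\pm1$ and $|\Lambda^n-2|\le\frac12$ for $n\ge2$. For these $n$, the sum $\Lambda^n-2=\sum_{i=2}^n\pm1/i$ is non-zero, since exactly one denominator is divisible by the largest power of $2$ not exceeding $n$. Thus $n_k=1$ is forced for all $k\ge1$, yet $\N^{**}(x^1)+x^1\Lambda^1=4$ while $p=3$.

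\section{Convergence of augmented dual ascent}\label{secada}

Let $\K$ be convex, proper, l.s.c.\ and bounded below; every convex feasible functional qualifies. Fix $\alpha>0$ and run \eqref{da} with
\[
\F=\K+\frac\alpha2\|\cdot\|^2,\qquad\alpha_n=\alpha .
\]
The iterates exist because $\La(\cdot,\Lambda)$ is l.s.c.\ and tends to $\infty$ at infinity. Recall that $Q=I-P$ is the projection onto $\M$.

\begin{theorem}\label{t2}
If $(\Lambda^n)$ is bounded, then it converges, and $(x^n)$ converges to the unique minimizer of $\F$ over $\M$. If $\K$ is finite-valued, then $(\Lambda^n)$ is bounded.
\end{theorem}

\begin{proof}
Let $j\ge1$ and $y\in\Hs$. The point $x^j$ minimizes $\La(\cdot,\Lambda^{j-1})$ and $\K$ is convex, so for $0<t<1$
\begin{align*}
g_{j-1}&\le\La\big((1-t)x^j+ty,\Lambda^{j-1}\big)\\
&\le(1-t)g_{j-1}+t\La(y,\Lambda^{j-1})-\frac\alpha2t(1-t)\|y-x^j\|^2 .
\end{align*}
Rearranging, dividing by $t$ and letting $t\to0$ gives the usual bound $\La(y,\Lambda^{j-1})\ge g_{j-1}+\frac\alpha2\|y-x^j\|^2$. Add $\alpha\scal{y,Px^j}$ to both sides. Since $\|y-x^j\|^2+2\scal{y,Px^j}=\|Px^j\|^2+\|y-Qx^j\|^2$, the result is
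\begin{equation}\label{sq}
\La(y,\Lambda^j)\ge v_j+\frac\alpha2\|y-Qx^j\|^2 .
\end{equation}

Taking $y=x^{j+1}$ shows that $v_{j+1}\ge g_j\ge v_j$, so $(v_j)$ is non-decreasing. Hence \eqref{sq} gives $\scal{y,\Lambda^j}\ge v_1-\F(y)$ for all $j\ge1$. If $\K$ is finite-valued, we let $y$ run through a basis and its negatives and conclude that $(\Lambda^j)$ is bounded.

Now let $n<j$, so that $v_{n+1}\le v_j$. By \eqref{id} with $\Gamma=\Lambda^j$ and \eqref{sq} with $y=x^{n+1}$,
\[
\|\Lambda^n-\Lambda^j\|^2-\|\Lambda^{n+1}-\Lambda^j\|^2
=2\alpha\big(\La(x^{n+1},\Lambda^j)-v_{n+1}\big)\ge\alpha^2\|x^{n+1}-Qx^j\|^2 ,
\]
which is \eqref{key}.

Suppose that the multipliers are bounded, and let $j\to\infty$ in \eqref{key} along a subsequence on which $\Lambda^j$ has a limit $\Lambda^\star$. We see that $\|\Lambda^n-\Lambda^\star\|$ is non-increasing, and therefore $\Lambda^n\to\Lambda^\star$. By \eqref{key} again,
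\[
\|Px^{n+1}\|^2+\|Qx^{n+1}-Qx^j\|^2\le\alpha^{-2}\|\Lambda^n-\Lambda^j\|^2\to0
\qquad(j>n\to\infty).
\]
Thus $Px^n\to0$ and $(Qx^n)$ is Cauchy, so $x^n\to x^\star$ for some $x^\star\in\M$.

Finally, put $c=\lim v_j$. In the limit, \eqref{sq} becomes
\begin{equation}\label{lim}
\F(y)+\scal{y,\Lambda^\star}\ge c+\frac\alpha2\|y-x^\star\|^2,\qquad y\in\Hs,
\end{equation}
and $c$ is finite because $\F$ is proper. Since $\scal{x^\star,\Lambda^\star}=0$, the definition of $v_j$ and lower semi-continuity give $\F(x^\star)\le c$. Taking $y\in\M$ in \eqref{lim} now shows that $x^\star$ is the unique minimizer of $\F$ over $\M$, and that $\F(x^\star)=c$.
\end{proof}

The two corollaries in \cite[Section 5]{ACO} concern the function
\[
h(\Gamma)=\inf_y\ \K(y)+\frac\alpha2\|Qy\|^2+\scal{y,P\Gamma}
=\inf_y\ \La(y,P\Gamma)-\frac\alpha2\|Py\|^2 .
\]
It played no part above, but both statements follow from the same inequalities.

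\begin{corollary}\label{cor}
The sequence $(\Lambda^n)$ is bounded if and only if $h$ has a maximizer. In that case $\|\Lambda^n-\Gamma\|$ is non-increasing for every maximizer $\Gamma$, and $\max h-h(\Lambda^n)=o(1/n)$.
\end{corollary}

\begin{proof}
Note that $\|y-z\|\ge\|Py\|$ for $z\in\M$. Hence \eqref{sq} gives $h(\Lambda^j)\ge v_j$, and the choice $y=x^j$ in the infimum shows that $h(\Lambda^j)=v_j$. For $\Gamma\in\M^\perp$ we have $h(\Gamma)\le\La(x^{n+1},\Gamma)$, so \eqref{id} yields
\begin{equation}\label{fejer}
2\alpha\big(h(\Gamma)-h(\Lambda^{n+1})\big)\le\|\Lambda^n-\Gamma\|^2-\|\Lambda^{n+1}-\Gamma\|^2 .
\end{equation}
Neither side changes when an element of $\M$ is added to $\Gamma$, so this holds for all $\Gamma\in\Hs$. If $\Gamma$ is a maximizer, it follows that $\|\Lambda^n-\Gamma\|$ is non-increasing, and $(\Lambda^n)$ is bounded.

Conversely, let $(\Lambda^n)$ be bounded. The choice $y=x^\star$ shows that $h\le c$, while \eqref{lim} gives $h(\Lambda^\star)\ge c$. So $\Lambda^\star$ is a maximizer. By \eqref{fejer} with $\Gamma=\Lambda^\star$, the non-negative, non-increasing sequence $c-v_n$ is summable. Therefore $\frac n2(c-v_n)\le\sum_{i>n/2}(c-v_i)\to0$.
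\end{proof}

The last step is the standard passage from summability to $o(1/n)$; see \cite{LW} for its use with gradient methods.

\subsection{The case $\K=\N^{**}$}

We end with the non-convex statement, which contains Theorem \ref{intro2}.

\begin{theorem}
Let $\N$ be feasible and $\alpha>0$, and run \eqref{da} with $\F=\N^{**}+\frac\alpha2\|\cdot\|^2$ and $\alpha_n=\alpha$. If $\N$ is finite-valued or $(\Lambda^n)$ is bounded, then $(\Lambda^n)$ converges and $(x^n)$ converges to the unique minimizer of $\F$ over $\M$.
\end{theorem}

\begin{proof}
By Section \ref{secnc}, $\N^{**}$ is convex and l.s.c., and $\inf\N\le\N^{**}\le\N$. It is thus proper and bounded below, and it is finite-valued if $\N$ is. Apply Theorem \ref{t2} with $\K=\N^{**}$.
\end{proof}

\end{document}
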